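# On the Space Complexity of Rate-Distortion Functions of Markov Sources

Claude

*Autonomous unpublished manuscript*

*Abstract*—Csiszár's error bound for Blahut's algorithm implies that the rate-distortion function of a finite Markov source can be computed to within $\varepsilon$ in space polynomial in $1/\varepsilon$ and the length of the data. We show that a power of $1/\varepsilon$ is necessary. There are fixed finite alphabets and a fixed 0–1 loss matrix for which approximating $R(0)$ to a given number of digits, with the transition matrix as input, is EXPSPACE-complete. For this problem space $O(\varepsilon^{-\alpha})$ is insufficient for some $\alpha>0$, without any complexity hypothesis. For Hamming loss at any fixed rational distortion level in $(0,1)$, with the alphabet size $m$ allowed to grow, approximation to within any fixed inverse power of $m$ is PSPACE-complete.

## I. INTRODUCTION

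Csiszár [1] completed the convergence proof of Blahut's algorithm [2] by an inequality in which the size of the source alphabet plays no part (see also Boukris [3]). This makes the algorithm suitable for sources with memory. For a finite Markov source, $R(d)$ is known explicitly only in special cases, such as Gray's range of small distortions [4]. In general one treats blocks of length of order $1/\varepsilon$ as single letters. This gives $R(d)$ to within $\varepsilon$ [5], in time exponential in $1/\varepsilon$; see [6] for recent work. Since the entropy rate of the same source has a simple formula, one may ask whether $R(d)$ also admits a shortcut.

We show that in general it does not. Csiszár's inequality gives an algorithm whose space is polynomial in $1/\varepsilon$ (Theorem 1). Our main result is that, for certain fixed alphabets and a fixed 0–1 loss, every algorithm that computes $R(0)$ from the transition matrix needs a power of $1/\varepsilon$ (Theorem 2). For Hamming loss and growing alphabets, inverse polynomial accuracy is PSPACE-complete (Theorem 3).

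The closest earlier negative results concern other quantities. Huffmann and Boche [7] showed that an optimal test channel cannot be computed from the source distribution. Agarwal [8] proved that approximating the feedback capacity of Markov channels is PSPACE-hard, and Elkouss and Pérez-García [9] that the capacity of finite-state channels is uncomputable.

Several devices are borrowed. Running a multiplicative algorithm on an exponentially large problem in polynomial space is familiar from work on interactive proofs [10]. Our lower bounds start from Shamir's theorem [11] and the technique of Lund *et al.* [12]. We also use complementary variables, as in positive linear programming [13], and the random recoloring of Goldreich, Micali, and Wigderson [14].

## II. PRELIMINARIES

The source is a stationary irreducible Markov chain on an alphabet $\mathcal X$ of $m$ letters, with rational transition matrix $P$. The reproducing alphabet $\mathcal Y$ is finite. The loss matrix $\rho(x,y)\ge0$ is rational and has a zero in every row, and losses add along words. Logarithms are natural. For $d\ge0$, let

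$$R_n(d)=\frac1n\min\{I(X^n;Y^n):E\rho(X^n,Y^n)\le nd\},\qquad R(d)=\lim_nR_n(d).$$

The bounds of Wyner and Ziv [5] give

$$R_n(d)-\frac{\log m}{n}\le R(d)\le R_n(d).\tag{1}$$

If $p$ is the distribution of $X^n$ and $s\le0$, put

$$F_s(q)=-\sum_xp(x)\log\sum_yq(y)e^{s\rho(x,y)},\qquad F_s=\min_qF_s(q).$$

Whatever $p$ may be [15],

$$nR_n(d)=\sup_{s\le0}(F_s+snd).\tag{2}$$

Blahut's iteration is

$$q^{(t+1)}(y)=q^{(t)}(y)\sum_x\frac{p(x)e^{s\rho(x,y)}}{\sum_{y'}q^{(t)}(y')e^{s\rho(x,y')}}.\tag{3}$$

By [1], $F_s(q^{(t)})-F_s$ is nonincreasing and at most $I(q^*\|q^{(t)})-I(q^*\|q^{(t+1)})$, where $q^*$ is optimal and $I(\cdot\|\cdot)$ is the information divergence. For uniform $q^{(1)}$, summation gives

$$0\le\frac{F_s(q^{(t)})-F_s}{n}\le\frac{\log|\mathcal Y|}{t}.\tag{4}$$

Zero transition probabilities can be removed at little cost. Let $P'=(1-\eta)P+\eta\Pi$, where each row of $\Pi$ is the stationary distribution. The $n$-blocks of the two chains can be coupled to differ with probability at most $n\eta$. Averaging $q$ with the uniform distribution increases $F_s(q)$ by at most $\log2$, and confines the quantity averaged in $F_s(q)$ to $[0,n\log|\mathcal Y|+\log2]$. Thus (1) and (2) give, for every $n$,

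$$|R_{P'}(d)-R_P(d)|\le\frac{\log 4m}{n}+n\eta\log|\mathcal Y|.\tag{5}$$

*Space* means the work space of a deterministic Turing machine. We take $1/\varepsilon$ to be an integer. The *approximation problem* is to decide, for rational $d$ and $a$, whether $R(d)\le a$ or $R(d)\ge a+\varepsilon$, given that one of these holds. Completeness refers to polynomial-time many-one reductions. For standard facts of complexity theory see [16].

A *verifier* is a machine with a read-only input of length $N$, space $O(\log N)$, and two special instructions. An *ask* obtains one bit from a prover. A *toss* appends a fair random bit to a tape that the verifier may reread freely. The prover knows the past tosses but not the future ones. The following is a form of Shamir's theorem [11]; we include a proof to secure the details needed later.

*Lemma:* Every language decidable in linear space has a verifier that halts on every play and has the following properties. Each accepting play contains exactly $T(N)=O(N^2\log N)$ tosses, where $T(N)$ is computable in space $O(\log N)$. On an input in the language, some prover is always accepted. On any other input, no prover is accepted with probability exceeding $1/2$.

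*Proof:* We may suppose that a one-tape machine decides the language within its input cells, and that it has a single accepting configuration $v_0$, which it never leaves. Write configurations as words of $\nu=O(N)$ bits, with a fixed number of bits per cell, and let $u_0$ be the initial one. Let $A_i(u,v)$ be 1 if $u$ leads to $v$ in exactly $2^i$ steps, and 0 otherwise. The input is in the language if and only if $A_\nu(u_0,v_0)=1$.

Let $h$ be least with $2^h\ge12\nu^2$. Work modulo a prime between $2^h$ and $2^{h+1}$, and extend each $A_i$ to a multilinear polynomial. Then

$$A_i(u,v)=\sum_{z\in\{0,1\}^\nu}A_{i-1}(u,z)A_{i-1}(z,v)\tag{6}$$

identically, since both sides are multilinear and agree on binary arguments. A fixed finite automaton reading the pairs $(u_l,v_l)$ recognizes the relation $A_0$. Hence the polynomial $A_0$ is a product of $\nu$ matrices of fixed size between two fixed vectors, the $l$th matrix being the multilinear interpolation in $(u_l,v_l)$ of the automaton's four transition matrices. It can therefore be evaluated in space $O(\log N)$.

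A *draw* is a number below $2^h$ obtained from $h$ tosses. The verifier reduces a claimed value of $A_i$ to a claimed value of $A_{i-1}$ as follows, rejecting if any check fails.

1. For $l=1,\dots,\nu$, it asks for the sum in (6) over $z_{l+1},\dots,z_\nu$, as a polynomial of degree at most two in $z_l$. It checks that the values at 0 and 1 add up to the current claim. It sets $z_l$ to a draw and takes the value there as the new claim.
2. It asks for the two remaining factors and checks their product. It now holds claims about $A_{i-1}$ at two points.
3. For each of the $2\nu$ coordinates, it asks for $A_{i-1}$ as a linear function of that coordinate through each point, and checks both claims. It replaces that coordinate of both points by a common draw and updates the claims. At the end the points coincide, and it checks that the claims agree.

The first claim is $A_\nu(u_0,v_0)=1$, and the last, about $A_0$, is checked directly. Only boundedly many residues and counters are stored, since every coordinate in use is a bit of $u_0$ or $v_0$, or a draw that can be reread.

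True answers pass all checks. Suppose that a current claim is false and the checks are passed. Then a false claim remains, unless a draw hits one of the at most two places where a wrong polynomial agrees with the right one. There are $3\nu^2$ draws, so this has probability at most $6\nu^22^{-h}\le1/2$. Finally, $T(N)=3\nu^2h$. ∎

## III. THE COMPLEXITY THEOREMS

*Theorem 1:* $R(d)$ can be computed to within $\varepsilon$ in space polynomial in $1/\varepsilon$ and the length of $(P,\rho,d)$.

*Proof:* It suffices to obtain error $O(\varepsilon)$. Take $n$ and $t$ of order $\varepsilon^{-1}\log(2m|\mathcal Y|)$, so that the errors in (1) and (4) are at most $\varepsilon$. Disregarding the trivial case $\rho\equiv0$, let $\rho_0$ and $\rho_1$ be the least positive and the greatest entry of $\rho$. Fix an integer $s_0\ge n\log|\mathcal Y|/\rho_0$ with polynomially many digits.

Let $Z_x$ be the nonempty set of words with zero loss for $x$, and let $q'$ be the average of $q$ and the uniform distribution. For every $s$,

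$$\sum_yq'(y)e^{s\rho(x,y)}\ge\tfrac12\big(q(Z_x)+|\mathcal Y|^{-n}\big)\ge\tfrac12\sum_yq(y)e^{-s_0\rho(x,y)}.$$

Thus $F_s\le F_{-s_0}+\log2$, and (2) may be restricted to $-s_0\le s\le0$. There it suffices to run through a grid of spacing $\varepsilon/(\rho_1+d)$, whose points have polynomially many digits.

For each grid point, evaluate $F_s(q^{(t)})$ by computing $\log q^{(t)}(y)$ recursively from (3), recomputing each value when it is needed. These logarithms are at most $n\log|\mathcal Y|+tns_0\rho_1$ in absolute value. Each sum of exponentials is evaluated after factoring out its largest term. Since $\log\sum_i e^{\xi_i}$ is 1-Lipschitz in the maximum norm, an error at most doubles in each iteration, apart from rounding. Polynomially many digits therefore suffice. The recursion has depth $O(t)$ and uses polynomial space at each level. ∎

*Theorem 2:* There exist finite alphabets $\mathcal X,\mathcal Y$, a loss matrix with entries 0 and 1, and $\alpha>0$ such that the following hold, with $P$ ranging over strictly positive rational transition matrices on $\mathcal X$.

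i) The approximation problem with $d=0$ and $\varepsilon$ written in binary is EXPSPACE-complete.

ii) No algorithm computes $R(0)$ to within $\varepsilon$ in space $O(\varepsilon^{-\alpha})$, even if the denominators in $P$ are at most $1/\varepsilon$.

*Proof:* Membership in EXPSPACE follows from Theorem 1. For the lower bounds, fix a set $\mathcal L$ of positive integers $N$ that is decidable in space $O(N)$, is not decidable in space $O(\sqrt N)$, and is EXPSPACE-complete when $N$ is written in binary. The space hierarchy theorem supplies a set with the first two properties, and padding supplies one with the first and third. Placing one on the even integers and the other on the odd integers gives $\mathcal L$. The Lemma applies to $\mathcal L$ written in unary. Constants below depend only on $\mathcal L$.

*a) A game on a tape.* Consider a tape of $L\ge2$ cells, the $i$th holding two bits $(w_i,r_i)$. Let $|w|$ be the number of ones in $w$. Let $N(w)$ be $L/|w|$ rounded to the nearest integer, with $N(w)=1$ if $|w|=0$.

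The following procedure uses space $O(\log L)$. Compute $N(w)$, and accept if $T(N(w))\ge L$. Otherwise run the verifier on $N(w)$, letting the $t$th toss overwrite $r_t$. Call $w$ *bad* if $T(N(w))<L$ and $N(w)\notin\mathcal L$, and *good* otherwise.

Logarithmic space can be simulated step by step by a finite automaton with a fixed number $k$ of two-way heads, whose positions store the work tape [17]. We use such an automaton, with the following conventions.

- Every control state is even or odd, and the parity changes at each step.
- The automaton begins in a state *start* with its heads on cell 1. This state has one successor wherever the heads are.
- Head 1 makes the tosses and advances one cell at each toss. It does not otherwise move before acceptance.
- On acceptance, the automaton uses separate states to return its heads to cell 1. It then makes an unconditional step to a state *stop*, which has no successor.

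Rejection, or an attempt to leave the tape, ends the play. Finally, add $3k$ idle heads, which stand anywhere and are neither moved nor consulted.

For fixed $w$, a configuration $c$ consists of $r$, all head positions, and the control state. Call $c$ *initial* or *final* if its state is *start* or *stop*, respectively, and its $k$ working heads are on cell 1. There are $U=L^{3k}2^L$ configurations of each kind. Put $g(c)=1$ for initial $c$, $g(c)=-1$ for final $c$, and $g(c)=0$ otherwise.

Let $E_w$ be the set of all possible steps $e=(c,c')$, regarded as directed edges, whether or not $c$ is reachable. The in-degrees $\deg^-(c)$ and out-degrees $\deg^+(c)$ are bounded, and

$$|E_w|=\Theta(L^kU).\tag{7}$$

A *toss configuration* $c$ has two outgoing edges $e_0(c),e_1(c)$, one for each outcome.

*b) Flows.* For $f:E_w\to[0,1]$, let $\partial f(c)$ be the sum of $f$ over the edges leaving $c$ minus its sum over those entering $c$. Put

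$$D(f)=\sum_c|\partial f(c)-g(c)|+\sum_{\text{toss }c}|f(e_0(c))-f(e_1(c))|.$$

We claim that

$$\min_fD(f)=0\ \text{ for good }w,\qquad\min_fD(f)\ge U/2\ \text{ for bad }w.\tag{8}$$

For good $w$, start from a uniformly chosen initial configuration and use a prover that is always accepted. Let $f(e)$ be $U$ times the probability that $e$ is used. No configuration recurs, since a recurrence would permit an infinite play. Each configuration determines the number $t$ of tosses preceding it. For each fixed $t$, the $r$-track after $t$ tosses and the idle positions are jointly uniform. Thus every configuration is visited with probability at most $1/U$, and every final one with probability exactly $1/U$. Hence $f\le1$ and $D(f)=0$.

For bad $w$, let $V(c)$ be the greatest probability with which a prover can reach a final configuration from $c$. At a toss configuration, $V$ is the average of its two successor values. Along every other edge, $V$ is nonincreasing. Consequently

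$$\sum_cV(c)\partial f(c)=\sum_{e=(c,c')}f(e)[V(c)-V(c')]\ge-\sum_{\text{toss }c}|f(e_0(c))-f(e_1(c))|.$$

Also $\sum_cV(c)g(c)\le-U/2$, because $V\le1/2$ on initial configurations and $V=1$ on final ones. Subtracting and using $0\le V\le1$ proves (8).

*c) The source and the loss.* Write a configuration as a word of length $L$ whose $i$th letter records $w_i$, $r_i$, the heads on cell $i$, and the control state. An edge is then a word of pairs of such letters.

The alphabet $\mathcal Y$ has two kinds of letters. The first are the ordered pairs of configuration letters with the same $w$-bit and opposite parities. The second are the *end marks* $(b,\tau_1,\tau_2,\tau_3)$, where $b,\tau_1,\tau_2\in\{0,1\}$ and $\tau_3\in\{0,1,*\}$. Define four maps on $\mathcal Y$, to be applied to words letter by letter:

| Map | Image of a pair | Image of an end mark |
|---|---|---|
| $\phi_1$ | its even member | $b\oplus\tau_1$ |
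| $\phi_2$ | its odd member | $b\oplus\tau_2$ |
| $\phi_3$ | its first member | $b\oplus\tau_3$ |
| $\phi_4$ | the pair itself | $(\tau_1,\tau_2,\tau_3)$ |

Here $\oplus$ is addition modulo 2, and $b\oplus*=*$. The symbols in the last column are also called end marks.

For an edge $e$, let $\tau_1(e)$ be 0 if $e$ leaves its even endpoint and 1 if it enters it. Define $\tau_2(e)$ likewise for the odd endpoint. Let $\tau_3(e)$ be the outcome if $e$ is a toss, and $*$ otherwise. Let $y(e,b)$ be the word $e$ followed by the end mark $(b,\tau(e))$.

Define weights on words terminated by an end mark as follows, all unspecified weights being zero:

$$\begin{aligned}
&\mu_j(c,1)=\deg^-(c)+g(c),\quad\mu_j(c,0)=\deg^+(c)-g(c)&&(j=1,\ c\text{ even};\ j=2,\ c\text{ odd}),\\
&\mu_3(c,0)=\mu_3(c,1)=1&&(c\text{ a toss configuration}),\\
&\mu_3(c,*)=\deg^+(c)&&(\text{other }c),\\
&\mu_4(e,\tau(e))=1&&(e\text{ an edge}).
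\end{aligned}$$

These are bounded nonnegative integers. On the words with a given track $w$, each $\mu_j$ has total weight $|E_w|$.

Given $f$, assign weight $f(e)$ to $y(e,1)$ and $1-f(e)$ to $y(e,0)$, and let $\mu_j^f$ be the image of these weights under $\phi_j$. At $(c,1)$, the difference $\mu_j^f-\mu_j$ equals $\partial f(c)-g(c)$ for $j=1,2$ and $c$ of the corresponding parity. It equals $f(e_0(c))-f(e_1(c))$ for $j=3$ and a toss configuration $c$. At $(c,0)$ it has the opposite value, and on all other words with track $w$ it vanishes. With the $\ell^1$ norm taken over words with track $w$, therefore,

$$\sum_{j=1}^4\|\mu_j^f-\mu_j\|_1=2D(f).\tag{9}$$

For rational $\lambda,\theta\in(0,1)$, let

$$\omega(w)=(\lambda/2)^L\theta^{|w|}(1-\theta)^{L-|w|},\qquad Z=\sum_w\omega(w)|E_w|.$$

The sum runs over all lengths $L\ge2$ and is finite by (7). The source emits independent blocks. For each block it chooses $j$ uniformly from $\{1,2,3,4\}$, and then a word $x$ with probability $\mu_j(x)\omega(w)/Z$, where $w$ is the track of $x$.

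This source can be made Markov on a fixed alphabet. The edges, over all $L$ and $w$, form a regular language. The degrees are bounded, and regular languages are closed under projection and Boolean operations. Hence $\mu_j(x)$ is determined by the state of a fixed deterministic finite automaton after reading $x$. Tag each emitted letter with $j$ and with the state of this automaton after reading it.

The weight $\omega$ is a product of weights of single letters. The conditional probability of the next letter is thus its weight times $Z(\zeta')/Z(\zeta)$, where $\zeta,\zeta'$ are the present and next automaton states and $Z(\zeta)$ is the total weight of all continuations from $\zeta$. After an end mark, a new block begins. So the tagged letters of positive probability form an irreducible Markov chain, on an alphabet $\mathcal X$ that does not depend on $\lambda,\theta$. The numbers $Z(\zeta)$ are given by a convergent geometric series of matrices of fixed size, so the entries of $P$ are fixed rational functions of $\lambda,\theta$.

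Let $\rho(x,y)=0$ if the letter $x$ has tag $j$ and, without its tags, equals $\phi_j(y)$. Let $\rho(x,y)=1$ otherwise. Every row contains a zero.

*d) The value of $R(0)$.* Let $x$ be a source block conditioned on its track $w$. Put

$$\Delta_w=\log4-\max H(x\mid y),$$

the maximum being over reproductions $y$ with zero loss. Given $y$, the block $x$ and its tag $j$ determine each other. Since $j$ is uniform, $\Delta_w=\min I(j;y)$, which lies in $[0,\log4]$. We claim that

$$\Delta_w=0\ \text{ for good }w,\qquad\Delta_w=\Omega(L^{-2k})\ \text{ for bad }w.\tag{10}$$

For good $w$, take $f$ with $D(f)=0$. Choose $e$ uniformly from $E_w$, let $b=1$ with probability $f(e)$, and put $y=y(e,b)$. Choose $j$ uniformly and independently. By (9), the block $\phi_j(y)$ has the required distribution, and $I(j;y)=0$.

For bad $w$, take an optimal reproduction. Let $q_j$ be the distribution of $y$ given $j$, and $\bar q$ their average. Then $\sum_jI(q_j\|\bar q)=4\Delta_w$, so Pinsker's inequality gives $\|q_j-q_4\|_1\le6\sqrt{\Delta_w}$. The image of $q_j$ under $\phi_j$ is $\mu_j/|E_w|$. In particular, under $q_4$ we have $y=y(e,b)$ with $e$ uniform on $E_w$. Put $f(e)=q_4(b=1\mid e)$. The image of $q_4$ under $\phi_j$ is then $\mu_j^f/|E_w|$, so (8) and (9) give

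$$U\le2D(f)\le18|E_w|\sqrt{\Delta_w}.$$

With (7), this proves (10).

Now let $H$ be the entropy rate of the source and $\ell=E(L+1)$ its mean block length. Then

$$R(0)=H-\frac{\log4}{\ell}+\frac{E\Delta_w}{\ell}.\tag{11}$$

To see this, let $B$ record the $w$-bits and the positions of the end marks in $X^n$. At zero loss, $B$ is also a function of $Y^n$. Given $B$, the complete blocks between end marks are independent, each with the conditional distribution used above. The two remaining pieces have expected length bounded as $n\to\infty$. Subadditivity of entropy gives

$$H(X^n\mid Y^n)\le E\sum_{\text{complete blocks}}(\log4-\Delta_w)+o(n).$$

Reproducing the complete blocks optimally and independently, and the remaining letters by fixed letters of zero loss, attains this bound up to $o(n)$. Dividing by $n$ and applying the renewal-reward theorem proves (11).

*e) Choice of the parameters.* Given a large integer $N$, take

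$$\theta=1/N,\qquad\Lambda=N^{10},\qquad\lambda=1-1/\Lambda.$$

By (7), $Z=\Theta(\Lambda^{4k+1})$, and the probability of a track $w$ is, within constant factors,

$$\Lambda^{-4k-1}L^{4k}\lambda^L\,\theta^{|w|}(1-\theta)^{L-|w|}.$$

It follows that

$$\ell=O(\Lambda),\qquad\Pr\{L\le\sqrt\Lambda\}=O(\Lambda^{-2k-1/2}),\qquad\Pr\{\Lambda\le L\le2\Lambda\}=\Omega(1).$$

We have $N(w)=N$ whenever $\big||w|/L-1/N\big|\le1/(4N^2)$. By Hoeffding's inequality, given any $L\ge\sqrt\Lambda=N^5$, this fails with probability $O(e^{-N/8})$.

If $N\in\mathcal L$, every bad $w$ has $N(w)\ne N$, so $E\Delta_w=O(\Lambda^{-2k-1/2})$. If $N\notin\mathcal L$, every $w$ with $\Lambda\le L\le2\Lambda$ and $N(w)=N$ is bad, so $E\Delta_w=\Omega(\Lambda^{-2k})$. By (11), for large $N$, the value $R(0)$ lies below or above

$$H-\frac{\log4}{\ell}+\frac{\Lambda^{-2k}}{N\ell}\tag{12}$$

according as $N\in\mathcal L$ or not, and in either case by at least $\Lambda^{-2k-2}$.

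The entries of $P$ have $O(\log N)$ digits, and $1/\ell$ is the stationary probability of the end marks. Thus $P$ and a sufficiently accurate value of (12) can be computed in time polynomial in $\log N$. By (5), we may make $P$ strictly positive while keeping half the margin and $O(\log N)$ digits. This proves i).

For a sufficiently large constant integer $\beta$, take $\varepsilon=N^{-\beta}$. The denominators in $P$ are then at most $1/\varepsilon$, and a value of $R(0)$ to within $\varepsilon$ decides whether $N\in\mathcal L$. An algorithm using space $O(\varepsilon^{-1/(2\beta)})$ would decide $\mathcal L$ in space $O(\sqrt N)$. This proves ii). ∎

*Theorem 3:* Fix rational numbers $d\in(0,1)$ and $\delta>0$. For Hamming loss on $\mathcal Y=\mathcal X$, strictly positive $P$ of arbitrary size $m$, and $\varepsilon=1/\lceil m^\delta\rceil$, the approximation problem is PSPACE-complete.

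*Proof:* Membership follows from Theorem 1. For hardness, apply the Lemma to the true quantified Boolean formulas, a PSPACE-complete language decidable in linear space. Fix a formula. We first express its truth as the compatibility of certain marginal distributions.

*a) The marginals.* Apart from its tape of tosses, the verifier has polynomially many internal states $\sigma$. In an accepting play, let $r_t$ be the $t$th toss and $\sigma_t$ the state in which it is made, and put

$$z_{t,\sigma}=r_t\oplus\mathbf 1\{\sigma_t=\sigma\}.$$

Call the $r_t$, the $z_{t,\sigma}$, and the three constants $0,1,2$ the *open variables*. Arrange them in a tree that begins with the chain $0,1,2$. The variables $r_t$ and $z_{t,\sigma}$ are children of $r_{t-1}$, or of the constant 2 if $t=1$.

It is an NP property that given values of the open variables come from an accepting play. The standard reductions to satisfiability and to 3-coloring [16], [18] therefore give, in polynomial time, a graph with a designated vertex for each open variable. Values of these variables extend to a proper coloring by $\{0,1,2\}$ exactly when they come from an accepting play. The three constants are assigned to the usual reference triangle.

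Introduce ordered *positions* of three kinds:

- First, one for each open variable, parents before children. Its value consists of a permutation $\pi$ of the colors and a value of that variable.
- Next, one for each edge of the graph. Its value is an ordered pair of distinct colors.
- Last, one for each vertex. Its value is a color.

Each position has at most 12 values. A *test* is a set $S$ of positions with a prescribed distribution $p_S$. There are two kinds.

- For each open variable $o$, take the path from the root to $o$, together with the vertex of $o$. Under $p_S$, the path has a common uniform $\pi$, its bits are independent and fair, and the vertex has color $\pi(o)$.
- For each edge and each of its ends, take that edge and that vertex. Under $p_S$, the pair is uniform and the vertex has the corresponding color.

Let $M$ be the number of tests, and put $\eta=1/(5M^2)$.

If the formula is true, some joint distribution $q$ of all positions has every marginal $q_S=p_S$. Indeed, run a prover that is always accepted, extend the open variables to a proper coloring, and permute the colors by an independent uniform $\pi$. Both $r_t$ and $z_{t,\sigma}$ are fair given $r_1,\dots,r_{t-1}$, as required.

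If the formula is false, every $q$ has some marginal at total variation distance greater than $\eta$ from $p_S$. Suppose otherwise. With probability at least $1-M\eta$, the values in every test lie in the support of $p_S$. Call this event $G$. On $G$, all open positions have the same $\pi$, and $\pi^{-1}$ turns the vertex colors into a proper coloring extending the open variables. These variables therefore come from an accepting play.

Consider the greatest acceptance probability just after the $t$th toss has been made in state $\sigma$. As a function of $r_t$, write it as

$$\bar V_{t,\sigma}+(-1)^{r_t}\psi_{t,\sigma},$$

where $\bar V_{t,\sigma}$ and $\psi_{t,\sigma}$ depend on $r_1,\dots,r_{t-1}$, and $|\psi_{t,\sigma}|\le1/2$. Set both to zero if $\sigma$ makes no toss. Along an accepting play, the greatest acceptance probability starts at no more than $1/2$, ends at 1, and does not increase between tosses. Hence on $G$,

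$$\Xi:=\frac12\sum_{t,\sigma}\big[(-1)^{r_t}-(-1)^{z_{t,\sigma}}\big]\psi_{t,\sigma}=\sum_t(-1)^{r_t}\psi_{t,\sigma_t}\ge\frac12.$$

Since $|\Xi|\le M/2$ always, $E\Xi\ge(1-M\eta-M^2\eta)/2\ge3/10$. On the other hand, each of $(-1)^{r_t}\psi_{t,\sigma}$ and $(-1)^{z_{t,\sigma}}\psi_{t,\sigma}$ depends on a single test and has mean zero under its prescribed distribution. Thus $E\Xi\le M\eta\le1/5$, a contradiction.

For a false formula, Pinsker's inequality now gives, for every $q$,

$$\frac1M\sum_SI(p_S\|q_S)\ge\gamma:=\frac{2\eta^2}{M}.\tag{13}$$

*b) The source.* Let $n_0$ be the number of positions. Append positions with only one possible value until there are $n>n_0/\min(d,1-d)$ in all. To form a block, choose a test uniformly and draw its values from $p_S$. Add each appended position to $S$ independently, with the rational probability that makes $E|S|=(1-d)n$.

At a position $i\in S$, emit the pair consisting of $i$ and its value. At $i\notin S$, emit a triple consisting of $i$, the last pair emitted in this block (if any), and an independent uniform number from $\{1,\dots,J\}$. The integer $J$ will be chosen below. Successive blocks are independent.

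This is a Markov chain. If the last pair is at an open position or an edge, it determines which earlier positions belong to the test and carries all the values on which later ones depend. If it is at a vertex or an appended position, the test is finished. If there is no pair, the test has not begun. The letters of positive probability form an irreducible chain with $m\ge J$, and $P$ is computable in time polynomial in $J$ and the length of the formula.

Conditioning on the phase changes a mutual information by at most $\log n$. Hence $nR(d)$ is the rate-distortion function of one block at loss $nd$. Let $X_S$ denote the emitted values, and put $H_0=H(X_S\mid S)$, which is explicitly computable.

If the formula is true, draw the values of all positions from $q$, independently of $S$. Let $Y$ consist of the corresponding $n$ pairs, and let $X$ agree with $Y$ on $S$. The mean Hamming loss is $nd$ and $I(X;Y)=H_0$. Thus

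$$nR(d)\le H_0.\tag{14}$$

If the formula is false, use (2) for one block, with $e^s=1/\kappa$ and $\kappa>1$. Let $q$ be any distribution on $\mathcal Y^n$. For $i\notin S$, the mean of $e^{s\rho(X_i,y_i)}$ over the uniform number is at most $1/\kappa+1/J$. By Jensen's inequality,

$$F_s(q)+snd\ge-\frac{n\kappa}{J}-E\log\sum_yq(y)\prod_{i\in S}e^{s\rho(X_i,y_i)}.$$

For each $i$ and $y_i$, the sum of $e^{s\rho((i,v),y_i)}$ over the values $v$ of position $i$ is at most $1+12/\kappa$. Normalizing these numbers gives a channel from $y_i$ to $v$. Pass $q$ through the product of these channels to obtain a joint distribution $\tilde q$ of all positions. The last sum over $y$ is at most $(1+12/\kappa)^n\tilde q_S(X_S)$. Applying (13) to $\tilde q$, and then minimizing over $q$, gives

$$nR(d)\ge H_0+\gamma-\frac{n\kappa}{J}-\frac{12n}{\kappa}\ge H_0+\frac\gamma2,\tag{15}$$

provided $\kappa=48n/\gamma$ and $J\ge4n\kappa/\gamma$.

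Choose $J$ also so large that $m^{-\delta}\le\gamma/(8n)$; it remains polynomially bounded. By (5), we may make $P$ strictly positive while changing $R(d)$ by at most $\gamma/(16n)$. Then (14) and (15), with a rational threshold sufficiently close to $(H_0+\gamma/8)/n$, complete the reduction. ∎

## IV. DISCUSSION

For finite Markov sources, the worst-case space needed to find $R(d)$ to within $\varepsilon$ lies between two powers of $1/\varepsilon$, already on fixed alphabets. Up to the exponent, Blahut's algorithm on long blocks, evaluated recursively, is therefore optimal in space. Theorem 2 also excludes a running time polynomial in $1/\varepsilon$ on those alphabets, unless EXP = EXPSPACE.

Exactly zero distortion is not essential in Theorem 2. Correcting the letters with nonzero loss shows that $R(0)-R(d)\le h_2(d)+d\log|\mathcal Y|$ for $d\le1/2$, where $h_2$ is the binary entropy function. The theorem therefore also holds with $d=\varepsilon^2$.

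The hard transition matrices in Theorem 2 vary with $\varepsilon$ and mix slowly, and the loss is specially constructed. Theorem 3 uses Hamming loss but lets the alphabet grow. Neither theorem gives a lower bound for one fixed source, such as a binary symmetric Markov chain. Whether some fixed source requires a power of $1/\varepsilon$ is not settled here.

## REFERENCES

[1] I. Csiszár, "On the computation of rate-distortion functions," *IEEE Trans. Inform. Theory*, vol. IT-20, pp. 122–124, 1974.

[2] R. E. Blahut, "Computation of channel capacity and rate-distortion functions," *IEEE Trans. Inform. Theory*, vol. IT-18, pp. 460–473, 1972.

[3] P. Boukris, "An upper bound on the speed of convergence of the Blahut algorithm for computing rate-distortion functions," *IEEE Trans. Inform. Theory*, vol. IT-19, pp. 708–709, 1973.

[4] R. M. Gray, "Rate distortion functions for finite-state finite-alphabet Markov sources," *IEEE Trans. Inform. Theory*, vol. IT-17, pp. 127–134, 1971.

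[5] A. D. Wyner and J. Ziv, "Bounds on the rate-distortion function for stationary sources with memory," *IEEE Trans. Inform. Theory*, vol. IT-17, pp. 508–513, 1971.

[6] B. Krishnamachari, "A block hierarchy for rate-distortion and dispersion of binary Markov sources," arXiv:2603.07435, 2026.

[7] J. E. W. Huffmann and H. Boche, "Computability of the optimizer for rate distortion functions," arXiv:2511.09412, 2025.

[8] M. Agarwal, "PSPACE hardness of approximating the capacity of Markoff channels with noiseless feedback," arXiv:1703.08625, 2017.

[9] D. Elkouss and D. Pérez-García, "Memory effects can make the transmission capability of a communication channel uncomputable," *Nature Commun.*, vol. 9, art. 1149, 2018.

[10] T. Ito, "Polynomial-space approximation of no-signaling provers," in *Proc. ICALP*, 2010.

[11] A. Shamir, "IP = PSPACE," *J. ACM*, vol. 39, pp. 869–877, 1992.

[12] C. Lund, L. Fortnow, H. Karloff, and N. Nisan, "Algebraic methods for interactive proof systems," *J. ACM*, vol. 39, pp. 859–868, 1992.

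[13] L. Trevisan and F. Xhafa, "The parallel complexity of positive linear programming," *Parallel Process. Lett.*, vol. 8, pp. 527–533, 1998.

[14] O. Goldreich, S. Micali, and A. Wigderson, "Proofs that yield nothing but their validity or all languages in NP have zero-knowledge proof systems," *J. ACM*, vol. 38, no. 3, 1991.

[15] T. Berger, *Rate Distortion Theory*. Englewood Cliffs, NJ: Prentice-Hall, 1971.

[16] M. Sipser, *Introduction to the Theory of Computation*, 3rd ed. Boston, MA: Cengage, 2013.

[17] J. Hartmanis, "On non-determinancy in simple computing devices," *Acta Informatica*, vol. 1, pp. 336–344, 1972.

[18] M. R. Garey, D. S. Johnson, and L. Stockmeyer, "Some simplified NP-complete graph problems," *Theoret. Comput. Sci.*, vol. 1, pp. 237–267, 1976.
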